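# Polynomial Pruning of Row and Column Symmetry in 0/1 Matrices with Many Unrepeated Rows and Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Row and column symmetry is usually broken by ordering rows and columns lexicographically. This can leave factorially many symmetric solutions and is NP-hard to propagate, even for square 0/1 matrices with distinct rows and distinct columns. We prove that for such matrices both drawbacks can be avoided at once. Fix $\delta>0$ and consider $n$ by $m$ matrices of 0/1 variables with $m\le n$. In randomized polynomial time we build a constraint which, with probability at least $1-2^{-nm}$, keeps a member of every symmetry class and can be made domain consistent in polynomial time whatever the domains. In each class whose matrices have at least $\delta n$ unrepeated rows and $\delta n$ unrepeated columns, it keeps $O(nm)$ members in expectation. If propagation may take quasi-polynomial time, it is enough that $m\ge\delta n$ and that no row or column is in the majority.

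## 1 Introduction

A standard way to deal with symmetry is to post constraints that exclude symmetric solutions. The lex-leader method posts one ordering constraint for each symmetry [Crawford *et al.*, 1996]. Groups are often too large for this, so it is common to break only a generating set. For a matrix with interchangeable rows and columns, the swaps of neighbouring rows and of neighbouring columns give the DoubleLex constraint [Flener *et al.*, 2002].

We want two things from such a constraint. It should leave few solutions in each symmetry class, and we should be able to prune every value that it rules out. DoubleLex offers neither in the worst case. Katsirelos, Narodytska and Walsh [2009] proved that enforcing domain consistency on it is NP-hard. They later showed that it can leave $(n/2)!$ symmetric solutions in an $n$ by $n$ matrix [Katsirelos *et al.*, 2010].

The known alternatives meet both goals only in special cases. Ordering just the rows is tractable [Carlsson and Beldiceanu, 2002], but ignores column symmetry. The full lex-leader constraint leaves one solution per class, but is NP-hard even to check [Bessiere *et al.*, 2004]. Generating any constraint that leaves exactly one, as a formula and in polynomial time, would put graph isomorphism in coNP [Anders *et al.*, 2024]. The closest positive results are those of Katsirelos *et al.* [2010], who give complete and tractable constraints for matrices whose entries are all different and for 0/1 matrices with a single 1 in each row.

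In this paper we meet both goals for a much wider family: 0/1 matrices in which the number of unrepeated rows and the number of unrepeated columns are both at least a fixed fraction of the longer side. This includes all nonsingular square matrices. It also includes balanced incomplete block designs with no repeated block and a bounded ratio of blocks to points. No assumption is made on the automorphisms of a matrix. Our constraint is randomized. In expectation, the number of solutions that it leaves in each such class is linear in the number of variables. With overwhelming probability, it loses no class at all and has a polynomial domain consistency propagator.

The construction draws on three earlier ideas. Dixon and Wilf [1983] sample unlabelled graphs by applying Burnside's lemma to one symmetry from each conjugacy class. We turn their sampler into a constraint using random parity equations, in the manner of Valiant and Vazirani [1986]. This gives a disjunction of superpolynomially many linear systems, one family for each conjugacy class. Our main step is to choose the representative symmetries so that the relevant ones can be read off a partial assignment. For this we adapt random tree codes and sequential decoding [Wozencraft, 1957].

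## 2 Background

**Constraint satisfaction problem.** We consider an $n$ by $m$ matrix of 0/1 variables, called cells, with $m\le n$. We put $N=nm$. Logarithms are to base 2.

During search each cell is fixed to 0, fixed to 1, or *free*. We call such a choice of domains a *box*, and identify it with the set of its completions. There are $3^N$ boxes. A vector *matches* a row of a box if it agrees with the fixed cells of that row. Two rows *conflict* if no vector matches both. The same terms apply to columns.

A constraint is domain consistent (DC) on a box if every value in every domain occurs in some solution within the box. We can enforce DC with $2N$ tests of whether a box contains a solution, so we only describe this test.

**Symmetry in matrix models.** The symmetry group is $G=S_n\times S_m$. The symmetry $g=(\rho,\gamma)$ moves the entry in cell $(i,j)$ to cell $(\rho(i),\gamma(j))$. A *class* is an orbit of $G$ on 0/1 matrices. A constraint *keeps* the matrices that satisfy it, and is *sound* if it keeps a member of every class. The set $\mathrm{Fix}(g)$ of matrices fixed by $g$ is defined by equalities between cells.

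The *type* of $(\rho,\gamma)$ is the pair consisting of the cycle lengths of $\rho$ and those of $\gamma$. Two symmetries are conjugate iff they have the same type. There are $|G|/z_\tau$ symmetries of type $\tau$, where
$$z_\tau=\prod_j j^{a_j}a_j!\;\prod_j j^{a'_j}a'_j!$$
and $a_j,a'_j$ count the row and column cycles of length $j$.

The number $p(k)$ of partitions of an integer $k$ is at most $e^{\pi\sqrt{2k/3}}\le 2^{4\sqrt k}$ [Apostol, 1976, Chapter 14]. The usual recurrence on the largest part numbers these partitions from $0$ to $p(k)-1$, with conversion in both directions in time polynomial in $k$.

**Random functions.** We use three standard facts.

- (R1) A uniformly random affine map over $\mathbb F_2$ sends affinely independent points to independent uniform values. Any two distinct points are affinely independent.
- (R2) If $Y$ is a sum of pairwise independent 0/1 random variables with mean $\mu\ge1$, then $\Pr[Y>0]\ge\mu^2/\mathbb E[Y^2]\ge\mu/(\mu+1)\ge1/2$.
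- (R3) A uniformly random polynomial of degree less than $K$ over a finite field takes independent uniform values at any $K$ distinct points.

## 3 Breaking row and column symmetry

Our main result concerns the following matrices.

**Definition 1.** *A matrix is* $\delta$-diverse *iff at least $\delta n$ of its rows occur only once, and at least $\delta n$ of its columns occur only once.*

This is a property of the whole class, and it requires $m\ge\delta n$. Diversity by itself does nothing to help DoubleLex.

**Observation 1.** *DoubleLex keeps at least $(n/2)!$ members of some 1-diverse class for each even $n\ge4$. Enforcing DC on it is NP-hard even on boxes that contain only 1-diverse matrices.*

**Proof:** The first claim is Theorem 2 of Katsirelos *et al.* [2010], whose square matrices have distinct rows and distinct columns. For the second, Katsirelos *et al.* [2009] prove that it is NP-hard to decide if a 0/1 box $M$ contains a solution of DoubleLex. Let $E_k$ be the $k$ by $k$ matrix with 1s exactly on the antidiagonal. Its rows and its columns are strictly increasing. From an $n$ by $m$ box $M$, build the square box
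$$\begin{pmatrix}0&0&0&1\\0&0&1&1\\0&1&M&E_n\\1&1&E_m&0\end{pmatrix}$$
where the blocks have heights $1,1,n,m$ and widths $1,1,m,n$. Every completion has distinct rows and distinct columns. It satisfies DoubleLex iff its restriction to $M$ does. $\Box$

We might instead try to keep a small random part of each class. The difficulty is that classes vary enormously in size.

**Example 1.** The $n$ by $n$ permutation matrices form a class with $n!$ members. A square matrix fixed only by the identity lies in a class with $(n!)^2$ members. If we post enough random parity equations to leave few members of the second class, we almost surely lose the first.

Burnside's lemma corrects for this. Choose one *representative* $g_\tau$ of each type $\tau$. The following identity is the basis of the sampler of Dixon and Wilf [1983].

**Property 1.** *Every class $O$ satisfies $\sum_\tau |O\cap\mathrm{Fix}(g_\tau)|/z_\tau=1$.*

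Each member of $O$ is fixed by $|G|/|O|$ symmetries, so $\sum_{g\in G}|O\cap \mathrm{Fix}(g)|=|G|$. The $|G|/z_\tau$ symmetries of type $\tau$ are conjugate, so they contribute equally to this sum. Dividing by $|G|$ gives the property.

Let $\ell_\tau=\lfloor\log z_\tau\rfloor$. The largest of these numbers belongs to the identity and is $\ell^*=\lfloor\log|G|\rfloor\le2n\log n$. We encode a type in $n+m$ bits by marking the ends of its cycles, in sorted order. Let $t=3N+2$. Independently of each other and of the representatives, choose uniformly random affine maps
$$h_1,\dots,h_t:\mathbb F_2^{\,n+m+N}\to\mathbb F_2^{\,\ell^*}.$$

**Definition 2.** *The* FixParity *constraint holds for a matrix $x$ iff there are a type $\tau$ and an index $i$ such that $x\in\mathrm{Fix}(g_\tau)$ and the first $\ell_\tau$ bits of $h_i(\tau,x)$ are zero. We then say that $\tau$* accepts *$x$.*

**Theorem 1.** *For any choice of representatives, FixParity keeps at most $6N+4$ members of each class in expectation. With probability at least $1-3\cdot2^{-N-2}$, all of the following hold.*

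- *(a) It is sound.*
- *(b) Every box with at least $\ell^*$ free cells contains a matrix accepted by the type of the identity.*
- *(c) It keeps at most $2^{O(n)}$ members of every class.*

**Proof:** Fix a class $O$ and an index $i$. Consider the pairs $(\tau,x)$ with $x\in O\cap\mathrm{Fix}(g_\tau)$. Call a pair a *hit* if the first $\ell_\tau$ bits of $h_i(\tau,x)$ are zero. This has probability $2^{-\ell_\tau}$, which lies between $1/z_\tau$ and $2/z_\tau$. By Property 1, the expected number of hits lies between 1 and 2. Summing over $i$ gives the bound $2t=6N+4$.

By (R1) and (R2), each index gives a hit with probability at least $1/2$. So $O$ is lost with probability at most $2^{-t}$. There are at most $2^N$ classes, so (a) fails with probability at most $2^{-N-2}$.

For (b), apply the same argument to the pairs formed by the identity type and the matrices in the box. There are at least $2^{\ell^*}$ of them. Hence (b) fails with probability at most $3^N2^{-t}\le2^{-N-2}$.

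For (c), fix $O$, $i$ and a number $\ell$, and consider only the pairs with $\ell_\tau=\ell$. By Property 1 there are at most $2^{\ell+1}$. Put $a=2n+4$. By (R1), the expected number of affinely independent ordered $a$-tuples of hits is at most $2^{(\ell+1)a}2^{-\ell a}=2^a$. If there are at least $2^a$ hits, there are at least $2^{(a-1)a}$ such tuples, because fewer than $a$ points have an affine span of size at most $2^{a-1}$. By Markov's inequality this has probability at most $2^{-a(a-2)}$.

There are at most $2^Nt(\ell^*+1)$ choices of $O$, $i$ and $\ell$, and $a(a-2)=4n^2+12n+8$. So, except with probability $2^{-N-2}$, at most $t(\ell^*+1)2^{2n+4}$ members of every class are kept. $\Box$

## 4 Pruning symmetric values

For a given $\tau$ and $i$, the conditions of Definition 2 are linear equations over $\mathbb F_2$. So is membership of a box. Gaussian elimination therefore decides in polynomial time whether a given type accepts a matrix in a given box.

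Trying all $p(n)p(m)$ types enforces DC on FixParity in time $2^{O(\sqrt n)}$. To do better we must avoid looking at almost all of them. Theorem 1 leaves us free to choose the representatives, and we now exploit this freedom.

**Theorem 2.** *Fix $0<\delta\le1$. Given $n\ge m$, a randomized algorithm running in time polynomial in $n$ outputs a constraint $C$ on $n$ by $m$ 0/1 matrices which keeps at most $6N+4$ members of each $\delta$-diverse class in expectation. With probability at least $1-2^{-N}$, all of the following hold.*

1. *$C$ is sound.*
2. *$C$ keeps at most $2^{O(n)}$ members of every $\delta$-diverse class.*
3. *A deterministic algorithm enforces DC on $C$ in polynomial time on every box.*

**Proof:** We assume that $m\ge\delta n$. Otherwise no matrix is $\delta$-diverse and the constraint that always holds will do. We also assume that $n$ exceeds a constant depending on $\delta$. For smaller $n$ we use FixParity with any representatives and try all types.

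Statements about rows have counterparts for columns. The proofs are the same, since we use only that each side has length between $\delta n$ and $n$.

Call a matrix *repetitive* if we can form disjoint pairs of equal rows that leave fewer than $\delta n$ rows unpaired, or can do the same with columns. We define
$$C(x)\iff x\text{ is repetitive or }x\text{ satisfies FixParity}.$$
No $\delta$-diverse matrix is repetitive. The expectation bound and claims 1 and 2 will thus follow from Theorem 1. It remains to choose representatives for which claim 3 holds.

**Property 2.** *We can decide in polynomial time whether a box contains a repetitive matrix. If it does not, it has at least $\delta n$ pairwise conflicting rows and at least $\delta n$ pairwise conflicting columns.*

Join two rows by an edge if they do not conflict. Disjoint pairs of rows can be made equal simultaneously iff they form a matching in this graph. So we compute a maximum matching [Edmonds, 1965], and check if it leaves fewer than $\delta n$ rows unmatched. The unmatched rows conflict pairwise, as otherwise the matching could be enlarged. We do the same for columns.

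The representatives are built from two gadgets. The first is a small piece of a row permutation that a box can refute. It has a length $L\ge2$, which we set in Property 4.

**Gadget 1.** *A* run *is a sequence $(i_0,\dots,i_{L-1})$ of distinct rows. A row permutation $\rho$* contains *the run if $\rho(i_a)=i_{a+1}$ for all $a<L-1$. The run* fits *a column permutation $\gamma$ in a box $B$ if there is a vector $v$ such that $\gamma^av$ matches row $i_a$ of $B$ for every $a$. Here $\gamma v$ is obtained by moving entry $j$ of $v$ to position $\gamma(j)$.*

**Property 3.** *If $B$ meets $\mathrm{Fix}(\rho,\gamma)$, then every run contained in $\rho$ fits $\gamma$ in $B$.*

In a matrix fixed by $(\rho,\gamma)$, row $\rho(i)$ is the image of row $i$ under $\gamma$. We take $v$ to be row $i_0$ of such a matrix in $B$.

**Example 2.** If $B$ contains just the identity matrix, a run fits $\gamma$ only when $i_{a+1}=\gamma(i_a)$ for all $a$. A random run is very unlikely to do so. If $B$ contains the all zero matrix, every run fits every $\gamma$. This is why we set repetitive matrices aside.

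Call a box *selective* if the following holds, together with its counterpart for columns. For every column permutation $\gamma$ and every set of at most $\delta n/4$ excluded rows, a uniformly random run avoiding the excluded rows fits $\gamma$ with probability at most $1/2$.

**Property 4.** *Let $c=\lceil8/\delta\rceil+2$ and $L=\lceil4c/\delta\rceil$. A box that has fewer than $\ell^*$ free cells and contains no repetitive matrix is selective.*

Call a row *tame* if it has at most $(8/\delta)\log n$ free cells. At most $n^{8/\delta}$ vectors match a tame row. The box has fewer than $2n\log n$ free cells, so fewer than $\delta n/4$ rows are not tame. By Property 2, there is therefore a set $I$ of at least $\delta n/2$ rows that are tame, not excluded, and pairwise conflicting.

The number of entries of the random run that lie in $I$ is hypergeometric. Its mean $\mu$ is at least $L\delta/2\ge2c\ge20$, and its variance is at most $\mu$. By Chebyshev's inequality, it is less than $c$ with probability at most $4/\mu\le1/5$.

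Now condition on the set of positions of the run that lie in $I$, and suppose that there are at least $c$. The rows in the first $c$ of these positions form a uniformly random sequence of distinct members of $I$. Fix the first of them. Each vector that matches it determines, through powers of $\gamma$, the vectors that must match the other $c-1$ rows. A vector matches at most one row of $I$. Hence at most $n^{8/\delta}$ choices of the other $c-1$ rows allow the run to fit. The conditional probability of a fit is thus at most
$$\frac{n^{8/\delta}}{(\delta n/2-c)^{c-1}}=O(1/n).$$
This is below $1/4$ for large $n$, which proves the property.

The second gadget uses runs to spell out a type. We first split a type into a part that we can afford to guess and a part that we must decode.

A cycle is *short* if its length is less than $L$, and *long* otherwise. The *header* of a type lists its numbers of short row cycles and short column cycles of each length. There are at most $(n+1)^{2L}$ headers. A header determines the numbers $k_r$ of rows and $k_c$ of columns that lie in long cycles. We describe the case $k_r\ge k_c$. For other headers, rows and columns exchange roles.

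Put $k=k_r$ and $q=\lceil\sqrt k\,\rceil$. Given its header, a type is determined by a partition of $k_r$ and a partition of $k_c$. The number of each partition fits in $4q$ bits. We call the resulting $8q$ bits the *message* of the type.

A permutation is *standard* if its cycles occupy consecutive intervals in nondecreasing order of length, and each has the form $(j,j+1,\dots,j')$. Let $\Gamma$ be the set of standard column permutations whose short cycles agree with the header. Then $|\Gamma|\le p(k_c)\le2^{4q}$.

Put $s=\lceil432L/\delta\rceil$. If $q<s$, we call the header *small*. At most $2^{8s}$ types have a given small header, and we represent each by a pair of standard permutations. Every other header gets its own copy of the following gadget.

**Gadget 2.** *Take the tree of depth $d=\lceil8q/s\rceil$ in which every internal node has one child for each string of $s$ bits. A message, padded with zeros to $ds$ bits, selects a branch from the root to a leaf. Each node other than the root holds $b=6q$ runs. These are disjoint from each other and from the runs held by its ancestors.*

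We say below how the runs are chosen. There is room for them. Indeed, $q\ge s$ gives $d\le9q/s$ and $q^2\le2k$, so the number of runs on a branch satisfies
$$db\le\frac{54q^2}{s}\le\frac{108k}{s}\le\frac{\delta k}{4L}.\tag{1}$$
In particular, a branch uses at most $\delta k/4\le\delta n/4$ rows.

**Property 5.** *For each type with this header, we can find in polynomial time a row permutation with the required cycle lengths that contains all the runs on the branch of its message.*

A long cycle of length $j$ has space for $\lfloor j/L\rfloor\ge j/(2L)$ disjoint runs. The long cycles together have space for at least $k/(2L)$ runs, which is enough by (1). We insert the runs greedily, and then fill the remaining places in all cycles with the unused rows in increasing order.

The representative $g_\tau$ consists of this row permutation and the standard column permutation with the required cycle lengths. The latter lies in $\Gamma$.

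The tree may be too large to store, so we generate its runs on demand. Let
$$K=3N+2L\lceil\log(n+1)\rceil+2,$$
and choose a uniformly random polynomial $\xi$ of degree less than $K$ over the field with $2^{n^2}$ elements. For large $n$, a pair consisting of a header and a node can be encoded injectively as a field element.

Suppose that the runs of a node's ancestors are known. There are $M\le n^n\le2^{n^2}$ sequences of $bL$ distinct unused rows. We evaluate $\xi$ at the node, read the value as an integer, and reduce it modulo $M$. We take the sequence with this lexicographic rank and cut it into $b$ runs. When the value of $\xi$ is uniform, each sequence has probability at most $2/M$. The runs of any node can be computed in polynomial time by walking down from the root.

Given a box $B$, a node other than the root *passes* if there is a single $\gamma\in\Gamma$ which all of its $b$ runs fit in $B$. It is *alive* if it passes and so do all its ancestors other than the root. By Property 3, if $B$ meets $\mathrm{Fix}(g_\tau)$ then the leaf of $\tau$ is alive.

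**Property 6.** *We can decide in polynomial time whether a node passes.*

A run fits $\gamma$ iff, for each column $j$, the cells $(i_a,\gamma^a(j))$ for $0\le a<L$ do not include both a fixed 0 and a fixed 1. The condition for $j$ depends only on the cycle of $\gamma$ through $j$. So we can mark each interval of columns as allowed or not, according to whether the condition holds for all $b$ runs when that interval is a cycle.

The short cycles are the same for all $\gamma\in\Gamma$, and we check them directly. It remains to decide whether the last $k_c$ columns can be cut into allowed intervals whose lengths are nondecreasing and at least $L$. We do this by dynamic programming on the end and the length of the latest interval.

**Property 7.** *With probability at least $1-2^{-N-2}$ over the choice of $\xi$, for every selective box and every header that is not small, fewer than $K$ nodes are alive.*

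Fix a selective box and a header. Consider a node, fix the runs of its ancestors, and suppose first that its own sequence of rows is exactly uniform. Each of its runs is then uniform among those avoiding the rows used before it. By (1) there are at most $\delta n/4$ such rows. So all $b$ runs fit a given $\gamma$ with probability at most $2^{-b}$. We take a union bound over $\Gamma$, and allow a factor of 2 for the reduction modulo $M$. When the value of $\xi$ at the node is uniform, it therefore passes with probability at most
$$2\cdot2^{4q}\cdot2^{-6q}\le2^{-s-3}.$$

If at least $K$ nodes are alive, then some subtree consisting of the root and exactly $K$ other nodes has all these $K$ nodes passing. For a fixed subtree, the $K$ values of $\xi$ are independent and uniform by (R3). Revealing them with parents before children shows that all $K$ nodes pass with probability at most $2^{-(s+3)K}$.

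A subtree is determined by a depth first walk around it. The walk has $2K$ steps, each up or down, and each of the $K$ downward steps has one of $2^s$ labels. So there are at most $2^{(s+2)K}$ subtrees, and at least $K$ nodes are alive with probability at most $2^{-K}$. Summing over boxes and headers gives $3^N(n+1)^{2L}2^{-K}\le2^{-N-2}$, as required.

**Complete construction.** The constraint $C$ is described by $\xi$ and by $h_1,\dots,h_t$. These are chosen independently and in polynomial time. With probability at least $1-2^{-N}$, statements (a), (b) and (c) of Theorem 1 and the conclusion of Property 7 all hold. Assume that they do. We decide whether a box $B$ contains a solution of $C$ as follows.

1. Use Gaussian elimination to test whether the identity type accepts a matrix in $B$. If so, answer yes.
2. Use Property 2 to test whether $B$ contains a repetitive matrix. If so, answer yes.
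3. For each small header, list all its types. For each other header, search its tree from the root, descending only into nodes that pass. List the types whose leaves are alive.
4. Use Gaussian elimination to test whether some listed type accepts a matrix in $B$. Answer yes if one does, and no otherwise.

Every answer yes is correct. Conversely, if $\tau$ accepts a matrix in $B$, then $B$ meets $\mathrm{Fix}(g_\tau)$, so step 3 lists $\tau$. Every answer no is thus correct too.

If we reach step 3, then $B$ has fewer than $\ell^*$ free cells by Theorem 1(b), and it contains no repetitive matrix. By Property 4 it is selective. By Property 7 we test at most $K2^s$ nodes in each tree, and each test is polynomial by Property 6. The total time is
$$(n+1)^{2L}\,2^{O(s)}\,n^{O(1)}.\tag{2}$$
As $L$ and $s$ depend only on $\delta$, this is polynomial. $\Box$

Longer runs let us deal with matrices in which every row and column is repeated many times. Call a matrix *mixed* if no vector makes up more than half of its rows, and no vector makes up more than half of its columns.

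**Theorem 3.** *Fix $0<\delta\le1$ and suppose that $\delta n\le m\le n$. Theorem 2 holds with mixed classes in place of $\delta$-diverse classes, and with time $n^{O(\log n)}$ for enforcing DC.*

**Proof:** We let $C$ hold iff the matrix is not mixed or satisfies FixParity, and we take $L=2\lceil(8/\delta)\log n\rceil+7$. Only Properties 2 and 4 need replacing. Both are used after step 1, so we may assume that the box has fewer than $\ell^*$ free cells. We argue for rows and write $r$ for their number, using only that $\delta n\le r\le n$. As before, fewer than $\delta n/4\le r/4$ rows are not tame.

A vector that matches more than half of the rows must match a tame row. We can therefore test in polynomial time whether the box contains a matrix that is not mixed, by trying every completion of every tame row and column.

Suppose that it contains none. Then each vector matches at most $r/2$ rows. Exclude at most $\delta n/4$ rows, so that at least $3r/4$ remain, and draw a random run. Its first row fails to be tame with probability at most $1/3$. Given a tame first row and a vector $v$ matching it, each later row $i_a$ matches $\gamma^av$ with conditional probability at most $(r/2)/(3r/4-L)$. This is at most $0.7$ for large $n$. So the run fits $\gamma$ with probability at most
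$$\tfrac13+n^{8/\delta}(0.7)^{L-1}\le\tfrac13+\tfrac18<\tfrac12,$$
and the box is selective. The rest of the proof is unchanged. Now $L$ and $s$ are $O(\log n)$, so (2) is $n^{O(\log n)}$. $\Box$

## 5 Conclusions

Breaking the usual generators of row and column symmetry leaves factorially many solutions and makes pruning NP-hard, even on square 0/1 matrices with distinct rows and columns. For such matrices, and for all $\delta$-diverse ones, neither cost is inherent in the symmetry. A randomized constraint leaves linearly many solutions per class in expectation and, with overwhelming probability, is sound and can be made domain consistent in polynomial time.

This is a result about complexity, and we do not propose the constraint for use in solvers. The polynomial has large degree, and by Theorem 1(b) nothing is pruned until only $O(n\log n)$ cells are free. The linear bound holds in expectation, whilst our bound for all diverse classes simultaneously is $2^{O(n)}$. The constraint of Theorem 2 also breaks no symmetry among repetitive matrices. We leave open whether polynomial pruning with polynomially many solutions per class is possible for all matrices, for larger domains, or without randomness.
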